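# Optimization from Samples of Complete Solutions

Claude

*Autonomous unpublished manuscript*

## Abstract

Balkanski, Rubinstein and Singer showed that $\alpha(c)=(1-c)/(1+c-c^2)$ is the best approximation for maximizing a monotone submodular function of curvature $c$ under a cardinality constraint, given the values of uniformly random feasible sets. Their algorithm measures marginal contributions by comparing full solutions with solutions that lack one element. What can be done when the data contain only complete solutions, such as spanning trees, paths or perfect matchings?

We show that for matroids nothing is lost. Polynomially many uniformly random *bases* of any matroid suffice to obtain $\alpha(c)-\epsilon$, which is optimal. This algorithm is not computationally efficient, and we give a polynomial-time one with ratio $(1-c)^2-\epsilon$. For two matroids the situation changes entirely. Random matchings still give $\alpha(c)-\epsilon$, but the optimal ratio from random *perfect* matchings is $\tilde\Theta(n^{-1/2})$ for every fixed $c>0$, even if every edge is observed many times. For paths with at most $k$ arcs in an acyclic graph, the optimal ratio is $\Theta(1/(1+ck))$. Finally, for general downward-closed constraints the optimal ratio is exactly $(1-c)^2$.

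## 1 Introduction

Data about past decisions usually record solutions that were actually used, and a solution is often usable only when it is complete. For example:

- **Network design:** An operator measures the performance of the spanning trees it has deployed. It never deploys a disconnected forest.
- **Route planning:** A service records ratings of routes from an origin to a destination. A route with one road missing has no rating.
- **Assignment:** A firm observes its output under past assignments of workers to positions. In each of them every position was filled.

Marginal contributions are the basic tool of submodular optimization. In these examples no sample contains another, so the data never exhibit one.

**Optimization from samples.** In the framework of Balkanski, Rubinstein and Singer [1, 2], an algorithm sees the values of an unknown function on random feasible sets and must output a good feasible set. No constant approximation is possible for general monotone submodular functions [2]. Bounded *curvature* removes this obstacle. If every marginal contribution of an element is at least $1-c$ times its singleton value, the optimal ratio under the constraint $|S|\le k$ is [1]

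$$\alpha(c):=\frac{1-c}{1+c-c^2}.$$

The first step of the algorithm in [1] subtracts an average over samples of size $k-1$ from an average over samples of size $k$. This step is unavailable in the examples above.

*Does bounded curvature still allow optimization from samples when only complete solutions are observed?*

The answer depends sharply on the constraint. The table gives the optimal worst-case ratios with polynomially many samples, for fixed $0<c<1$ and $n$ elements. The entries $\alpha(c)$ need no further assumption. The other entries are for constraints in which every element is sampled with probability at least $1/\mathrm{poly}(n)$.

| Constraint | All feasible sets sampled | Only complete solutions sampled |
|---|---|---|
| One matroid | $\alpha(c)$ | $\alpha(c)$ (bases) |
| $p$ matroids, $p\ge2$ fixed | $\alpha(c)$ | $\tilde\Theta(n^{-1/2})$ (common bases) |
| Any downward-closed family | $(1-c)^2$ | $\tilde\Theta(n^{-1/2})$ (maximal sets) |

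The main positive result is the entry for bases (Theorem 1). It contrasts with the value query model, where restricting access to bases lowers the optimal ratio from $1-c/e$ to $1/(1+c)$ [12]. Our optimal algorithm searches over all bases. In polynomial time we obtain $(1-c)^2=\alpha(c)-O(c^2)$ (Theorem 2), and we leave open whether this gap can be closed.

The main negative result comes from paths. Modular functions can be optimized almost exactly from random paths, but the effect of curvature is multiplied by the path length $k$. The optimal ratio is $\Theta(1/(1+ck))$ (Theorems 4 and 5). In particular, no positive bound on the curvature gives a constant approximation.

**A high-level overview of the techniques.** For bases, we score whole solutions instead of elements. Given a candidate base $T$, we swap each of its elements into a random base, following an exchange bijection, and add up the resulting values. This sum can be estimated by reweighting the samples. It equals a sum of marginal contributions plus a term that involves only unobserved incomplete sets. Because the exchange is a bijection, that term is the same for every $T$ and cancels in comparisons.

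For paths, we construct a graph in which the first and last arcs of a path determine, modulo $q$, how many valuable arcs it uses. A small overlap between these two arcs subtracts this residue. Sampled paths use fewer than $q$ valuable arcs, so they all have the same value. The optimal path uses many more.

### 1.1 Related work

**Optimization from samples.** The closest work is [1], which treats a cardinality constraint. We use its hardness theorem, its idea of balancing a computed solution against a random one, and a version of its main inequality (our Lemma 2). The ratio $(1-c)^2$ was obtained for product distributions in [2]. The use of good, bad and masking elements in hardness constructions also comes from [1, 2]. Later work changes the benchmark [13], enriches the samples [4], or considers sequences [15]. We know of no earlier guarantees from the values of random bases of a general matroid.

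**Curvature.** Curvature was introduced by Conforti and Cornuéjols [5]. With value queries, the optimal ratio over a matroid is $1-c/e$ [14]. Pedramfar and Aggarwal [12] show that it is $1/(1+c)$ when only bases may be queried. Their algorithm is an adaptive local search, which random samples do not let one run.

**Tools.** Summing over an exchange bijection [3] is standard in the analysis of local search; see [12]. Reweighting samples is classical [8]. Our polynomial-time algorithm solves a skew-symmetric bilinear game over a combinatorial polytope. This idea underlies popular mixed matchings [10] and dueling algorithms [9], and the solution is a von Neumann winner in the sense of [6].

## 2 Optimization from samples

Let $N$ have $n$ elements. Let $f:2^N\to\mathbb R_{\ge0}$ be monotone and submodular with $f(\emptyset)=0$, and write $f_A(X)=f(A\cup X)-f(A)$. We assume that $f$ has curvature at most a known $c$, meaning $f_A(e)\ge(1-c)f(e)$ whenever $e\notin A$. Put $u(X)=\sum_{e\in X}f(e)$. Adding elements one at a time gives

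$$(1-c)\,u(X)\le f_A(X)\le u(X)\qquad\text{for disjoint }A,X. \tag{1}$$

The algorithm knows a family $\mathcal F\subseteq 2^N$ of feasible sets, the largest of which has size $k$. Elements that lie in no feasible set are deleted. The algorithm receives samples $(R_i,f(R_i))_{i\le m}$, where the $R_i$ are independent and uniform in $\mathcal F$. It is a *$\rho$-approximation* if its output is in $\mathcal F$ and has expected value at least $\rho f(S^\star)$, where $S^\star$ is optimal.

The expectation is over the samples and the algorithm's coins. As in [2], outputs may be randomized, and running time is unrestricted unless stated. When analyzing algorithms we scale so that $f(S^\star)=1$.

Throughout, $R$ is a uniform member of $\mathcal F$ and $Q$ is the sample of highest value. The family is *$\eta$-visible* if $\Pr[e\in R]\ge\eta$ for every $e$. Visibility excludes hardness that arises only because some elements are never seen. All the hard families we construct are $1/n$-visible.

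The following routine lemma is proved in the appendix.

**Lemma 1.** *Consider $J$ quantities. Each has the form $\mathbf E[f(R)\psi(R)]$ with $|\psi|\le W$, or the form $\mathbf E[f(R)\mid R\in\mathcal E]$ with $\Pr[R\in\mathcal E]\ge\eta$. Given $O((W^2+1/\eta)\,\xi^{-2}\log(2J/\delta))$ samples, with probability at least $1-\delta$ each is within $\xi$ of its empirical average. In that event, $f(Q)\ge \mathbf E[f(R)\mid R\in\mathcal E]-\xi$ for each of the families $\mathcal E$.*

The next lemma restates the analysis of [1] in a form that does not refer to a constraint.

**Lemma 2.**

1. *Every set $B$ satisfies $\sum_{e\in S^\star}f_{B-e}(e)\ge 1-cf(B)$.*
2. *Suppose $u(S)\ge1-cf(Q)-\xi$. Returning $S$ with probability $1/(1+c-c^2)$, and $Q$ otherwise, gives expected value at least $(1-\xi)\alpha(c)$.*

*Proof.* By submodularity and (1), the elements of $S^\star\setminus B$ contribute at least

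$$f(S^\star\cup B)-f(B)\ge 1+(1-c)u(B\setminus S^\star)-f(B).$$

The elements of $S^\star\cap B$ contribute at least $(1-c)u(S^\star\cap B)$. The first claim follows from $u(B)\ge f(B)$. For the second, $f(S)\ge(1-c)u(S)$ shows that the expected value is

$$\frac{f(S)+c(1-c)f(Q)}{1+c-c^2}\ge\alpha(c)\big(u(S)+cf(Q)\big)\ge(1-\xi)\alpha(c).\qquad\square$$

## 3 An optimal algorithm for matroid bases

In this section $\mathcal F$ is the family of bases of a matroid of rank $k$. Brualdi's theorem [3] states that for any bases $B,T$ there is a bijection $\pi_{B,T}:T\to B$, equal to the identity on $B\cap T$, such that $B-\pi_{B,T}(e)+e$ is a base for every $e\in T$. Fix one such bijection for each pair.

**The algorithm.** For a candidate $T$, the weight of a base $B'$ is the number of these exchanges that produce it:

$$\psi_T(B')=\big|\{(B,e)\in\mathcal F\times T:\ B-\pi_{B,T}(e)+e=B'\}\big|.$$

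The weights depend only on the matroid.

---

**Algorithm 1** Optimization from random bases

**Input:** samples $(R_i,f(R_i))_{i\le m}$

1. For each base $T$, let $\hat\Psi(T)\leftarrow\frac1m\sum_i f(R_i)\,\psi_T(R_i)$.
2. Let $S$ be a base maximizing $\hat\Psi$, and let $Q$ be the best sample.
3. **Return** $S$ with probability $1/(1+c-c^2)$, and $Q$ otherwise.

---

**The analysis.** Define

$$\Phi(T)=\mathbf E\sum_{e\in T}f_{R-\pi_{R,T}(e)}(e),\qquad Z=\mathbf E\sum_{g\in R}f(R-g).$$

Both quantities involve sets that are never sampled. The score estimates their sum.

**Lemma 3.** *For every base $T$, we have $0\le\psi_T\le kn$ and $\mathbf E[f(R)\psi_T(R)]=Z+\Phi(T)$.*

*Proof.* Consider a pair $(B,e)$ counted by $\psi_T(B')$, and let $g=\pi_{B,T}(e)$. Since $e\notin B-g$, we have $B=B'-e+g$. The pair is therefore determined by $e\in T$ and $g\in N$, which gives the bound. By the definition of $\psi_T$,

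$$
\begin{aligned}
\sum_{B'\in\mathcal F}f(B')\psi_T(B')
&=\sum_{B\in\mathcal F}\sum_{e\in T}f\big(B-\pi_{B,T}(e)+e\big)\\
&=\sum_{B\in\mathcal F}\Big(\sum_{g\in B}f(B-g)+\sum_{e\in T}f_{B-\pi_{B,T}(e)}(e)\Big).
\end{aligned}
$$

The second equality uses that $\pi_{B,T}$ is a bijection. Divide by $|\mathcal F|$. $\square$

**Lemma 4.** *Every base $T$ satisfies $\Phi(T)\le u(T)$, and $\Phi(S^\star)\ge1-c\,\mathbf Ef(R)$.*

*Proof.* The first inequality follows from (1). For the second, $R-\pi_{R,S^\star}(e)\subseteq R-e$ for every $e\in S^\star$. Submodularity gives $\Phi(S^\star)\ge\mathbf E\sum_{e\in S^\star}f_{R-e}(e)$, and Lemma 2 applies. $\square$

**Theorem 1.** *For every matroid, Algorithm 1 is an $(\alpha(c)-\epsilon)$-approximation from $O\big(k^2n^2\epsilon^{-2}(k\log n+\log(2/\epsilon))\big)$ uniformly random bases.*

*Proof.* Apply Lemma 1 with $\xi=\delta=\epsilon/4$ to $\mathbf Ef(R)$ and to the at most $n^k$ scores. Suppose all the estimates are accurate. Since $Z$ does not depend on $T$, Lemmas 3 and 4 give

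$$u(S)\ge\Phi(S)\ge\Phi(S^\star)-2\xi\ge1-c\,\mathbf Ef(R)-2\xi\ge1-cf(Q)-3\xi.$$

By Lemma 2, the overall expected value is at least $(1-\delta)(1-3\xi)\alpha(c)\ge\alpha(c)-\epsilon$. $\square$

**A polynomial-time algorithm.** The score $\hat\Psi$ need not be linear in $T$, and we do not know how to maximize it efficiently. We can instead compare pairs of elements that complete the same sets. These comparisons may be cyclic, and many pairs may never be compared in the data. A game handles the first difficulty, and playing it on the exchanges of one sampled base handles the second.

**Theorem 2.** *Given an independence oracle and uniformly random bases, a $((1-c)^2-\epsilon)$-approximation can be computed with $\mathrm{poly}(n,1/\epsilon)$ samples in polynomial time. The algorithm does not need to know $c$.*

*Proof.* For $e,e'\in N$, let $\mathcal A_{ee'}$ consist of the $(k-1)$-sets $A$ for which both $A+e$ and $A+e'$ are bases. Let $\mathcal E_{ee'}=\{A+e:A\in\mathcal A_{ee'}\}$. Membership in this family can be tested with the oracle. If $\mathcal A_{ee'}$ is nonempty, define

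$$\Delta(e,e')=\mathbf E[f(R)\mid R\in\mathcal E_{ee'}]-\mathbf E[f(R)\mid R\in\mathcal E_{e'e}].$$

This is the average of $f_A(e)-f_A(e')$ over $A\in\mathcal A_{ee'}$, so

$$\Delta(e,e')\ge(1-c)f(e)-f(e'). \tag{2}$$

Let $\hat\Delta(e,e')$ be the difference of the two empirical averages, or zero if either is undefined. Then $\hat\Delta(e,e')=-\hat\Delta(e',e)$.

Call a pair *frequent* if $|\mathcal A_{ee'}|\ge\tau|\mathcal F|$, where $\tau=\epsilon/(4n^3)$. By Lemma 1, with probability at least $1-\epsilon/4$ we have $|\hat\Delta-\Delta|\le\epsilon/(2k)$ on all frequent pairs.

Let $B$ be the first sample, and let $H=\{(g,e)\in B\times N:B-g+e\in\mathcal F\}$. If $(g,e),(g,e')\in H$, then $B-g\in\mathcal A_{ee'}$. Each $(k-1)$-set lies in at most $n$ bases. Hence, for a fixed infrequent pair, such a $g$ exists with probability at most $n\tau$. With probability at least $1-\epsilon/4$, therefore, all pairs that share some $g$ in $H$ are frequent. Assume both events hold.

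An *assignment* is a $k$-subset of $H$ that uses each $g\in B$ once and whose second coordinates form a base. Assignments are the common bases of two matroids on $H$. One is the partition matroid given by the first coordinate. In the other, $(g,e)$ is a parallel copy of $e$. Let $P$ be the convex hull of the incidence vectors of assignments, and define

$$\Gamma(x,y)=\sum_{g\in B}\ \sum_{(g,e),(g,e')\in H}x_{ge}\,y_{ge'}\,\hat\Delta(e,e').$$

This form is bilinear and $\Gamma(x,x)=0$. By the minimax theorem, some $y\in P$ satisfies $\Gamma(x,y)\le0$ for all $x\in P$.

Weighted matroid intersection optimizes linear functions over $P$, so it finds a violated inequality $\Gamma(x,y)\le0$ if there is one. By the equivalence of separation and optimization [7], we can compute such a $y$ in polynomial time and write it as a convex combination of assignments. The algorithm draws an assignment from this combination and returns its base $S$.

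Brualdi's theorem gives an assignment $x=\{(g,o_g):g\in B\}$ whose base is $S^\star$. By (2),

$$0\ge\Gamma(x,y)\ge\sum_{(g,e')\in H}y_{ge'}\Big((1-c)f(o_g)-f(e')-\frac{\epsilon}{2k}\Big)=(1-c)u(S^\star)-\mathbf E\,u(S)-\frac\epsilon2 .$$

Thus $\mathbf Ef(S)\ge(1-c)\,\mathbf E\,u(S)\ge(1-c)^2-\epsilon/2$. The two failure events cost at most another $\epsilon/2$. $\square$

## 4 Algorithms for other constraints

**Downward-closed families.** When incomplete solutions are sampled, one can estimate the marginal contribution of $e$ to a random set *conditioned* on having room for $e$. Lemma 2 needs one common set for all elements, so it does not apply to these estimates. We avoid the conditioning by making room for each element inside the same random set.

Say that $\mathcal G\subseteq\mathcal F$ is *$p$-flexible* if for every $B\in\mathcal G$ and $e\in N$ there is a set $A_e(B)\subseteq B-e$ with $|B\setminus A_e(B)|\le p$ and $A_e(B)+e\in\mathcal F$. We take the lexicographically first such set.

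- For the common independent sets of $p$ matroids, $\mathcal F$ itself is $p$-flexible: delete one element other than $e$ from each circuit that $e$ creates. The same holds for all $p$-extendible systems [11], including matchings in general graphs with $p=2$.
- For a knapsack constraint, the feasible sets containing a fixed heaviest item form a $1$-flexible family. If the constraint is $\eta$-visible, this family contains at least an $\eta$ fraction of $\mathcal F$.

**Theorem 3.** *Let $\mathcal F$ be downward closed, with a $p$-flexible subfamily $\mathcal G$ of size at least $\eta|\mathcal F|$. There is an $(\alpha(c)-\epsilon)$-approximation that uses $\mathrm{poly}(n^p,1/\eta,1/\epsilon)$ samples, operations and membership tests, and one $(1-\epsilon/5)$-approximate maximization of a nonnegative linear function over $\mathcal F$.*

In particular, the algorithm runs in polynomial time for one or two matroids, for matchings, and for $1/\mathrm{poly}(n)$-visible knapsack constraints.

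*Proof.* Put $\xi=\epsilon/5$ and $\gamma=|\mathcal G|/|\mathcal F|$. Define

$$v_e=\mathbf E[f_{A_e(R)}(e)\mid R\in\mathcal G],\qquad v(T)=\sum_{e\in T}v_e.$$

As in Lemma 4, $v(T)\le u(T)$ and $v(S^\star)\ge1-c\,\mathbf E[f(R)\mid R\in\mathcal G]$. Let

$$\psi_e(X)=|\{B\in\mathcal G:A_e(B)+e=X\}|-|\{B\in\mathcal G:A_e(B)=X\}|.$$

Each count is at most $(n+1)^p$ and can be found by enumeration. Both $A_e(B)$ and $A_e(B)+e$ are feasible, so $\mathbf E[f(R)\psi_e(R)]=\gamma v_e$.

Use Lemma 1, with failure probability $\xi$, to estimate each $\gamma v_e$ and $\mathbf E[f(R)\mid R\in\mathcal G]$ within $\eta\xi/n$. Replace negative estimates by zero. Let $S\in\mathcal F$ approximately maximize the sum of the estimates of $\gamma v_e$. Then

$$u(S)\ge v(S)\ge(1-\xi)v(S^\star)-2\xi\ge1-cf(Q)-4\xi,$$

and Lemma 2 completes the proof. $\square$

Without any structure, standard arguments give the following bounds. The proof is in the appendix.

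**Proposition 1.** *Let $\mathcal F$ be $\eta$-visible. With $\mathrm{poly}(n,1/\eta,1/\epsilon)$ samples, one can obtain each of the ratios $(1-\epsilon)/k$ and $(1-\epsilon)/(2\sqrt n)$. If $\mathcal F$ is downward closed, one can also obtain $(1-c)^2-\epsilon$.*

**Paths.** Now let $N$ be the arcs of a directed acyclic graph, with parallel arcs allowed. Let $\mathcal F$ be its $s$–$t$ paths, and delete vertices that lie on none of them.

**Theorem 4.** *If the family of paths is $\eta$-visible, there is a polynomial-time algorithm with ratio $((1-c)^2-\epsilon)/(1+2ck)$ that uses $\mathrm{poly}(n,1/\eta,1/\epsilon)$ samples.*

*Proof.* For a vertex $x$, let $\mu_x=\mathbf E[f(R)\mid R\text{ visits }x]$. Let $\phi(x)$ be the expected value of $u$ on a uniformly random $x$–$t$ path, and put $\bar\phi=\max_x\phi(x)$. By (1), $(1-c)\bar\phi\le\max_x\mu_x$.

For an arc $e=(x,y)$, let $v_e=\mathbf E[f(R)\mid e\in R]-\mu_x$. Under both conditionings, the part of $R$ before $x$ is a uniformly random $s$–$x$ path, so its expected value cancels. Applying (1) to the rest of $R$ gives

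$$(1-c)\big(f(e)+\phi(y)\big)-\phi(x)\le v_e\le f(e)+\phi(y)-(1-c)\phi(x).$$

Summing along any $T\in\mathcal F$,

$$(1-c)u(T)-\phi(s)-ck\bar\phi\le v(T)\le u(T)-\phi(s)+ck\bar\phi .$$

Put $\xi=\epsilon/7$. Estimate all the conditional means within $\xi/k$, with failure probability $\xi$. Let $S$ be a longest path for the estimated $v_e$. Then $v(S)\ge v(S^\star)-4\xi$, and so $u(S)\ge1-c-2ck\bar\phi-4\xi$. Multiplying by $1-c$ and using $\max_x\mu_x\le f(Q)+\xi/k$, we get

$$f(S)+2ck\,f(Q)\ge(1-c)^2-6\xi .$$

Return $S$ with probability $1/(1+2ck)$, and $Q$ otherwise. $\square$

The ratio is $1-\epsilon$ for modular functions. For all $c$ we obtain $\Omega(1/(1+ck))$, by Theorem 4 when $c\le1/2$ and by Proposition 1 otherwise.

## 5 Hardness

The optimality of $\alpha(c)$ follows from [1, Theorem 2]. For each $c<1$, its proof gives functions on which every algorithm with polynomially many uniform samples of size at most $k=n^{1/3}$ has expected ratio at most $\alpha(c)+o(1)$. A cardinality constraint is both a matroid and a knapsack constraint. Moreover, a $1-o(1)$ fraction of these samples have size exactly $k$, so an algorithm for random bases could be run on them. The ratios in Theorems 1 and 3 are therefore optimal. This section proves the remaining bounds.

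**Technical overview.** Each construction has many candidate locations for a valuable solution, and one function for each location. The functions agree on almost all feasible sets, and no feasible set is good for many of them. We use the standard consequence of these two properties.

**Lemma 5.** *Suppose that $f^1,\dots,f^d$ all have maximum $V$ on $\mathcal F$, and that*

1. *$f^1(R)=\dots=f^d(R)$ with probability at least $1-\beta$;*
2. *$\frac1d\sum_if^i(T)\le\rho V$ for every $T\in\mathcal F$.*

*Then every algorithm with $m$ samples has ratio at most $\rho+m\beta$ on some $f^i$.*

*Proof.* Run the algorithm on all $d$ functions with the same sampled sets and coins. Except with probability $m\beta$, all runs receive the same input and return the same set. The expected value, averaged over $i$, is thus at most $\rho V+m\beta V$. $\square$

### 5.1 Paths and perfect matchings

**Theorem 5.** *Let $0<c\le1$. The following hold for $1/n$-visible families and coverage functions of curvature $c$.*

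1. *For all integers $a\ge1$ and $k\ge10a+4$, there is an acyclic graph whose $s$–$t$ paths have $k$ arcs, on which every algorithm with at most $n^a$ samples has ratio $O(a^2/(ck))$.*
2. *For infinitely many $n$, there is an acyclic graph with $n$ arcs on which every algorithm with polynomially many samples has ratio $O(\log^3n/(c\sqrt n))$. The same bound holds for perfect matchings in bipartite multigraphs with $n$ edges.*

Together with Section 4, the first part shows that the optimal ratio for paths is $\Theta(1/(1+ck))$ for each sufficiently large fixed $a$. The constants may depend on $a$. Bipartite perfect matchings are the common bases of two partition matroids, and they are the maximal sets of their downward closure. The second part and Proposition 1 therefore give both entries $\tilde\Theta(n^{-1/2})$ of the table.

**Constructing the graph.** Fix integers $q\ge2$, $L\ge2q$, $D\ge2$ and $b\ge1$. The graph consists of $L$ identical *lanes* that share only $s$ and $t$. A lane has vertices $(\ell,x)$ for $0\le\ell\le L$ and $x\in\mathbb Z_q$. For every $x$ and every $1\le\ell\le L$, it contains:

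- an *entry arc* from $s$ to $(0,x)$ and an *exit arc* from $(L,x)$ to $t$, one of each per position $x$;
- a *shift arc* from $(\ell-1,x)$ to $(\ell,x+1)$;
- a *connector* from $(\ell-1,x)$ to $(\ell,x)$, made of $b$ consecutive bundles of $D$ parallel arcs, with its own inner vertices.

There are $n=Lq\big(2+L(bD+1)\big)$ arcs, and a path has at most $bL+2$ of them. Let $X(T)$ be the number of shift arcs in a path $T$.

**Lemma 6.** *Every arc lies in $R$ with probability at least $1/(Lq(D^b+1))$, and $\Pr[X(R)\ge q]\le(L/D^b)^q/q!$.*

*Proof.* A uniform path chooses its lane and entry position uniformly. At each of $L$ steps it then chooses independently and uniformly among one shift arc and $D^b$ routes through a connector. Its position in every layer is uniform. Shift arcs are the least likely arcs, and they have the stated probability. A union bound gives $\Pr[X(R)\ge q]\le\binom Lq D^{-bq}$. $\square$

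**Constructing the functions.** Let $K=q(q-1)/(2c)$, and let $\langle z\rangle\in\{0,\dots,q-1\}$ denote the residue of $z$ modulo $q$. For each lane $i$, the value $f^i(T)$ is the total weight of the following items covered by $T$.

- Each shift arc of lane $i$ covers a private item of weight $1$.
- For each $x,y\in\mathbb Z_q$, an item of weight $\langle y-x\rangle$ is covered by both the entry arc at $x$ and the exit arc at $y$ of lane $i$.
- Each entry or exit arc covers a private item. Its weight is $(1-c)K$ in lane $i$ and $K$ in the other lanes.

All other arcs cover nothing.

**Lemma 7.** *The function $f^i$ is monotone submodular with curvature $c$. A path $T$ has value $2K+q\lfloor X(T)/q\rfloor$ if it uses lane $i$, and value $2K$ otherwise.*

*Proof.* Coverage functions are monotone and submodular. Only the entry and exit arcs of lane $i$ cover shared items. For each such arc, the shared items weigh $q(q-1)/2=cK$ and the private item weighs $(1-c)K$. The curvature is therefore $c$, and every entry or exit arc has singleton value $K$.

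A path outside lane $i$ covers just two items of weight $K$. A path in lane $i$ that enters at $x$ exits at $x+X(T)$ modulo $q$. Its entry and exit arcs share one item, of weight $\langle X(T)\rangle$. Its value is $2K+X(T)-\langle X(T)\rangle$. $\square$

*Proof of Theorem 5.* Put $G=q\lfloor L/q\rfloor\ge L/2$. By Lemma 7, every $f^i$ has maximum $2K+G$. The average value of a fixed path over the $L$ functions is at most $2K+G/L$. All the functions equal $2K$ on paths with $X(T)<q$. By Lemmas 5 and 6, the ratio with $m$ samples is at most

$$\frac{2K}{G}+\frac1L+m\frac{(L/D^b)^q}{q!}\ \le\ \frac{3q^2}{cL}+m\frac{(L/D^b)^q}{q!}. \tag{3}$$

For the first part, take $q=5a+1$, $L=k-2$, $b=1$ and $D=L^2$. Then $n\le2qL^4\le L^5$. The last term of (3) is at most $L^{5a-q}=1/L$, so the ratio is $O(a^2/(ck))$.

For the second part, take $b\ge3$, $q=b$, $D=2$ and $L=2^b$. Then $n=\Theta(L^2b^2)$, so $b=\Theta(\log n)$ and $L=\Theta(\sqrt n/\log n)$. The last term of (3) is $m/b!=n^{-\omega(1)}$, and the other term is $O(\log^3n/(c\sqrt n))$.

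In both cases $D^b+1\le L(bD+1)$, so Lemma 6 gives $1/n$-visibility.

For perfect matchings we use the usual vertex splitting. Create a left vertex $x^+$ for each vertex $x\ne t$, and a right vertex $x^-$ for each $x\ne s$. Replace each arc $(x,y)$ by an edge $x^+y^-$. For each $x\notin\{s,t\}$, add an *idle* edge $x^+x^-$ that covers nothing.

The non-idle edges of a perfect matching correspond to an $s$–$t$ path together with vertex-disjoint directed cycles. The graph is acyclic, so perfect matchings are in value-preserving bijection with paths. The number of elements at most doubles. An idle edge is used whenever the path takes a different lane, which has probability at least $1/2$. Visibility and the bound therefore carry over. $\square$

### 5.2 Downward-closed families

The improvement from $(1-c)^2$ to $\alpha(c)$ in [1] rests on the fact that a single set which masks the whole optimum must itself be valuable. A general constraint can give each element a separate masking set, and then the improvement disappears.

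**Theorem 6.** *For every $c\in[0,1]$ and infinitely many $n$, there is a $1/n$-visible downward-closed family on which no algorithm has ratio better than $(1-c)^2+O(n^{-1/3})$, even with $\exp(\Omega(n^{1/3}))$ samples. The family consists of the cliques of a graph.*

*Proof.* Fix $r\ge5$. Take disjoint sets $C_1,\dots,C_r$ of size $r$, with union $C$. For each $e\in C$, take a set $P_e$ of $4r$ new elements. A set is feasible if it lies within some $C_j$ or some $P_e+e$. These are exactly the cliques of the graph obtained by making each $C_j$ and each $P_e+e$ complete. We have

$$n=r^2(4r+1),\qquad r^22^{4r}\le|\mathcal F|\le3r^22^{4r}.$$

Every element is in at least $2^{4r}$ feasible sets, so the family is $1/n$-visible.

For $i\le r$, let $w^i$ be the modular function with weight $1$ on $C_i$, weight $1-c$ on $C\setminus C_i$, and weight $1/r$ elsewhere. Define

$$h^i(T)=\sum_{e\in C}\min\Big\{1,\ \frac{|T\cap P_e|}{r}+\mathbf 1[e\in T\cap C_i]\Big\}+(1-c)\min\{1,|T\cap(C\setminus C_i)|\},$$

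and let $f^i=(1-c)w^i+c\,h^i$. The function $h^i$ is monotone submodular and agrees with $w^i$ on singletons. Hence $f^i$ is monotone submodular, has curvature at most $c$, and satisfies $f^i\le w^i$.

If $T\subseteq P_e+e$ and $|T\cap P_e|\ge r$, then

$$f^i(T)=(1-c)\frac{|T\cap P_e|}r+c+(1-c)\mathbf 1[e\in T],$$

whether or not $e\in C_i$. By Hoeffding's inequality, at most $r2^r+r^22^{4r+1}e^{-r/2}$ feasible sets are not of this form. The first condition of Lemma 5 thus holds with $\beta=3e^{-r/2}$.

The optimum is $f^i(C_i)=r$. A subset of $P_e+e$ has value at most $5$. A subset of $C_j$ with $j\ne i$ has value at most $(1-c)^2r+1$. The second condition thus holds with $\rho=(1-c)^2+5/r$. For $m\le e^{r/4}$, Lemma 5 bounds the ratio by $(1-c)^2+O(1/r)$. $\square$

# Appendix

## A Missing proof from Section 2

*Proof of Lemma 1.* Sample values lie in $[0,1]$. By Hoeffding's inequality, an estimate of the first kind fails with probability at most $2\exp(-m\xi^2/(2W^2))$.

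For the second kind, a Chernoff bound shows that at least $\eta m/2$ samples lie in $\mathcal E$, except with probability $e^{-\eta m/8}$. Given their indices, these samples are independent and uniform in $\mathcal E$. Their average therefore fails with probability at most $2e^{-\eta m\xi^2}$.

A union bound gives the sample size. The last claim holds because $f(Q)$ is at least any average of sample values. $\square$

## B Missing proof from Section 4

*Proof of Proposition 1.* After $\lceil\eta^{-1}\ln(n/\epsilon)\rceil$ samples, every element has appeared with probability at least $1-\epsilon$. In that event, monotonicity and subadditivity give $f(Q)\ge\max_ef(e)\ge1/k$.

For the second ratio, repeatedly choose a feasible set with more than $\sqrt n$ elements not covered by earlier choices. This produces sets $T_1,\dots,T_j$ with $j\le\sqrt n$. When the process stops, $S^\star$ has at most $\lfloor\sqrt n\rfloor$ uncovered elements. By subadditivity,

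$$1\le\sum_{i\le j}f(T_i)+\lfloor\sqrt n\rfloor f(Q).$$

Return a uniform entry of the list consisting of $T_1,\dots,T_j$ and $\lfloor\sqrt n\rfloor$ copies of $Q$. Its expected value is at least $1/(2\sqrt n)$.

For downward-closed families we follow the argument of [2]. Let $\mathcal E_e=\{T\in\mathcal F:e\in T\}$ and $\mathcal E'_e=\{T-e:T\in\mathcal E_e\}$. Both are subfamilies of $\mathcal F$ of probability at least $\eta$. The difference $v_e$ between their mean values is an average of marginal contributions of $e$, so $(1-c)f(e)\le v_e\le f(e)$.

Estimate each $v_e$ within $\epsilon/(4n)$, with failure probability $\epsilon/2$. Let $S\in\mathcal F$ maximize the sum of the estimates. Then

$$f(S)\ge(1-c)v(S)\ge(1-c)v(S^\star)-\epsilon/2\ge(1-c)^2-\epsilon/2.$$

The failure event costs at most another $\epsilon/2$. $\square$
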